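\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{The number of destructive node sets in multi-agent controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji, Chen and Yu described uncontrollable leader-follower topologies through double, triple and quadruple controllability destructive nodes. This paper studies how large such a description can become. Among connected, undirected, unweighted graphs with $n$ nodes and no double destructive nodes, the largest number of destructive quadruples is shown to have order $n^{\log_2 6}\approx n^{2.585}$. The largest number of minimal destructive sets of $k$ nodes in these graphs has order $n^{\log_2\binom{k}{k/2}}$ for every fixed even $k\ge4$, and order $n^3$ for $k=5$. For odd $k\ge7$ the exponent is located to within $O(1/k)$. In all these graphs, almost every set of $s$ followers is controllable when $\log_2 n-s\to\infty$. For $s=\lceil\log_2 n\rceil+2$, examples are given in which almost every follower set is uncontrollable and yet contains no destructive set of bounded size.
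\end{abstract}

\section{Introduction}

A graphical test of controllability tells a designer which groups of agents must not all be followers. The value of such a test depends on how many groups it has to name, and on how often it errs when only the small groups are named. These two questions are the subject of this paper.

The leader-follower problem was posed in \cite{Tanner}. The system is uncontrollable exactly when some eigenvector of the Laplacian vanishes at every leader \cite{Ji2009}. Ji, Chen and Yu \cite{JCY} turned this into graphical conditions by introducing double, triple and quadruple controllability destructive (DCD, TCD, QCD) nodes. They characterized the first two kinds in all connected graphs. For the third kind they gave a design method and a complete list for graphs of five nodes. Graphs of six nodes were treated in \cite{Ji2021}. Minimal supports of eigenvectors were studied in \cite{DYX,Dai} under the name of minimal perfect critical sets, and none of them has three nodes. Minimal forts, their counterpart in zero forcing, were counted in \cite{Forts}, but a fort need not support a Laplacian eigenvector. The largest number of minimal destructive sets of a given size does not appear to have been determined.

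The closest counting results come from additive combinatorics. Kane and Tao \cite{KT} proved that a set of $n$ binary vectors has at most $n^{\log_2 6}$ solutions of $a+b=c+d$. This was extended to longer sums in \cite{DGIM,Kovac}, and to a sharp Hausdorff--Young inequality in \cite{CKS}. These results do not apply directly to destructive nodes. The adjacency columns of such nodes satisfy a linear relation in the rows of the other nodes, but the relation may fail in their own rows, and these rows change from one destructive set to the next.

Below, the induction on coordinates used in \cite{KT,DGIM} is strengthened so that it absorbs these rows at the cost of a constant factor. Together with a matching design, this gives the order of the largest number of minimal destructive $k$-sets in connected graphs without DCD nodes, for every even $k\ge 4$. A further argument settles $k=5$. For the remaining odd $k$ a small gap is left in the exponent. Finally, for the same graphs, tests that use destructive sets of bounded size are shown to be almost always correct up to about $\log_2 n$ random followers, and in the worst case no further.

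\section{Preliminaries}

Let $\mathcal G$ be a connected simple undirected graph with node set $\mathcal V$, where $|\mathcal V|=n\ge4$. Its adjacency matrix is $A$ and its Laplacian is $\mathcal L=D-A$. A nonempty proper subset $F$ of $\mathcal V$ consists of followers, and the other nodes are leaders. The followers obey
\begin{equation}\label{sys}
\dot x_F=-\mathcal L_{F,F}\,x_F-\mathcal L_{F,\mathcal V\setminus F}\,x_{\mathcal V\setminus F},
\end{equation}
with the leaders' states as inputs. The set $F$ is called controllable if (\ref{sys}) is.

\begin{definition}
A proper subset of $\mathcal V$ is destructive if it is the support of an eigenvector of $\mathcal L$. It is minimal if it contains no smaller destructive set.
\end{definition}

\begin{proposition}[\cite{Ji2009,JCY}]\label{pbh}
A follower set is controllable if and only if it contains no destructive set.
\end{proposition}

An eigenvector with a zero entry is not constant, so its entries sum to zero. In particular, no single node is destructive. Two nodes are DCD nodes, or twins, if each remaining node is adjacent to both or to neither. The destructive pairs are exactly the DCD pairs, and every destructive triple contains one \cite{JCY,DYX}. Destructive sets of four nodes are called QCD sets.

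A set $U\subseteq\mathcal V$ is \emph{DCD-free} if it contains no DCD pair of $\mathcal G$, and $\mathcal G$ is DCD-free if $\mathcal V$ is. In a DCD-free graph every destructive set has at least four nodes, and every QCD set is minimal. For $c\in\{0,1\}$, let $\varphi_c(v)\in\{0,1\}^{\mathcal V}$ be column $v$ of $A+cI$. Both maps $\varphi_c$ are injective on a DCD-free set.

The main problem is the following: \emph{estimate $f_k(n)$, the largest number of minimal destructive sets of $k$ nodes in a connected DCD-free graph of $n$ nodes.} Throughout, $k$ is fixed as $n\to\infty$.

For $q\ge2$ put
\[
\alpha_q=\log_2\int_0^1|1+e^{2\pi\mathrm i\xi}|^q\,d\xi=\log_2\frac{\Gamma(q+1)}{\Gamma(q/2+1)^2},\qquad \theta_q=\frac{\alpha_q}{q}.
\]
Thus $\theta_2=1/2$, $\alpha_3=\log_2\frac{32}{3\pi}<9/5$, and $\alpha_k=\log_2\binom{k}{k/2}$ for even $k$. Since $2^{\theta_q}$ is the $L^q$ norm of $2|\cos\pi\xi|$, the number $\theta_q$ is less than $1$ and strictly increasing in $q$. The number $\alpha_q-q=\log_2\int_0^1|\cos\pi\xi|^qd\xi$ is strictly decreasing in $q$.

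The next inequality is due to Crmari\'c, Kova\v c and Shiraki. For even $q$ it was proved earlier in \cite{KT,DGIM,Kovac}.

\begin{proposition}[{\cite[Lemma 4]{CKS}}]\label{two}
For real $q>2$ and $a,b\ge0$,
\[
\Big(\int_0^1\big|a^{\theta_q}+b^{\theta_q}e^{2\pi\mathrm i\xi}\big|^q\,d\xi\Big)^{1/q}\le(a+b)^{\theta_q}.
\]
\end{proposition}

For $z\in\mathbb Z^k$ write $Z(z)=\{b\in\{0,1\}^k: b\cdot z=0\}$. Its elements are referred to as words.

\section{Counting controllability destructive nodes}

\subsection{A design method for graphs with many destructive sets}

\begin{definition}
Let $r\ge4$, $\ell\ge2r$ and $Q\subseteq\{0,1\}^r$. The graph $\mathcal G(Q,\ell)$ is built from a path of $\ell$ nodes, $2r$ of which receive the labels $(i,c)$ with $1\le i\le r$ and $c\in\{0,1\}$. Each point $a\in Q$ is added as a new node, adjacent to $(1,a_1),\ldots,(r,a_r)$ and to nothing else.
\end{definition}

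\begin{lemma}\label{cube}
The graph $\mathcal G(Q,\ell)$ is connected and DCD-free. A nonzero vector $y$ supported in $Q$ is an eigenvector of $\mathcal L$ if and only if
\begin{equation}\label{aff}
\sum_{a\in Q}y_a=0,\qquad\sum_{a\in Q}y_a\,a=0.
\end{equation}
\end{lemma}

\begin{proof}
Connectedness is clear. A path of at least four nodes has no DCD pair, and two points of $Q$ are distinguished by a labelled node. A point of $Q$ has at least four neighbors on the path, while a path node has at most two. So these two nodes are also distinguished by a third one.

At $a\in Q$ one has $(\mathcal Ly)_a=ry_a$. At the node $(i,c)$ the entry of $\mathcal Ly$ is $-\sum_{a:\,a_i=c}y_a$, and at the other nodes it is zero. Hence $y$ is an eigenvector exactly when all these sums vanish, which is (\ref{aff}).
\end{proof}

Put $N_k=\binom{2m}{m}$ for $k=2m$, and $N_k=2\binom{2m}{m+1}$ for $k=2m+1$.

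\begin{lemma}\label{lower}
For every $k\ge4$, $f_k(n)=\Omega(n^{\log_2N_k})$.
\end{lemma}

\begin{proof}
For $k=2m$, let $z$ have $m$ entries $1$ and $m$ entries $-1$. Then $|Z(z)|=\sum_j\binom mj^2=N_k$. For $k=2m+1$, let $z$ have one entry $2$, then $m-1$ entries $1$ and $m+1$ entries $-1$. The words of $Z(z)$ that begin with $0$ number $\sum_j\binom{m-1}{j}\binom{m+1}{j}=\binom{2m}{m+1}$. The other words are their complements, so again $|Z(z)|=N_k$.

In both cases $Z(z)$ contains the all-one word and every $e_i+e_j$ with $z_i=1$ and $z_j=-1$. So any vector orthogonal to $Z(z)$ is a multiple of $z$.

Let $r$ be the largest integer with $2^r+2r\le n$. For large $n$ one has $r\ge4$ and $2^r\ge n/3$. Take the graph $\mathcal G(\{0,1\}^r,n-2^r)$. Consider the $r\times k$ matrices whose rows lie in $Z(z)$ and include every word of $Z(z)$. There are at least $N_k^r-N_k(N_k-1)^r=(1-o(1))N_k^r$ of them.

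The kernel of each such matrix is spanned by $z$. Its columns are therefore distinct, and by Lemma \ref{cube} they form a minimal destructive set. A given set comes from at most $k!$ matrices. Since $N_k^r\ge(n/3)^{\log_2N_k}$, the result follows.
\end{proof}

\begin{example}
In $\mathcal G(\{0,1\}^r,2r)$, any four distinct points with $a+b=c+d$ form a QCD set, with eigenvector entries $1,1,-1,-1$ and eigenvalue $r$. The equation has $6^r$ solutions, of which $2\cdot4^r-2^r$ have a repeated point. This gives $(6^r-2\cdot4^r+2^r)/8$ QCD sets. For $r=4$ there are $100$ such sets in a graph of $24$ nodes.
\end{example}

\begin{remark}
The problem is trivial if DCD nodes are allowed. Fix one matrix from the proof of Lemma \ref{lower}, and attach about $n/k$ copies of each column to the path. Every choice of one copy per column is a minimal destructive set, so there are $\Theta(n^k)$ of them.
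\end{remark}

\subsection{Destructive sets of $k$ nodes}

\begin{definition}
Let $H$ be the adjacency matrix of a graph on $\{1,\ldots,k\}$, and let $z\in\mathbb Z^k$ have nonzero entries with sum zero. A tuple $(v_1,\ldots,v_k)$ of distinct nodes has type $(H,z)$ if
\begin{itemize}
\item $A_{v_iv_j}=H_{ij}$ for all $i,j$;
\item $(A_{uv_1},\ldots,A_{uv_k})\in Z(z)$ for every node $u$ outside the tuple.
\end{itemize}
\end{definition}

\begin{lemma}\label{types}
For each $k$ there is a finite list of types, independent of $\mathcal G$, such that every ordering of a destructive $k$-set has a type in the list.
\end{lemma}

\begin{proof}
Let $y$ be an eigenvector with support $\{v_1,\ldots,v_k\}$. Let $\mathcal B$ consist of the all-one word and the words $(A_{uv_1},\ldots,A_{uv_k})$ of the outside nodes $u$. The zero sum of $y$ and the eigenvector equations at these nodes give $(y_{v_1},\ldots,y_{v_k})\in\mathcal B^\perp$. Rational vectors are dense in $\mathcal B^\perp$, so this space contains an integer vector $z$ with no zero entry. Fix one such $z$ for each of the finitely many possible sets $\mathcal B$, and combine it with each possible $H$.
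\end{proof}

\begin{fact}\label{one}
Two tuples of the same type with entries in a DCD-free set cannot differ in exactly one position.
\end{fact}

\begin{proof}
Suppose they differ only in position $j$, where they have the nodes $v$ and $v'$. A common entry $v_i$ satisfies $A_{v_iv}=H_{ij}=A_{v_iv'}$. A node $u$ outside both tuples satisfies $(A_{uv}-A_{uv'})z_j=0$. Thus $v,v'$ are DCD nodes, a contradiction.
\end{proof}

For a nonempty family $\mathcal T$ of $k$-tuples, let $U_i$ be the set of nodes that occur in position $i$, and put $P(\mathcal T)=\prod_i|U_i|$. Position $i$ is called \emph{free} if $|U_i|\ge2$.

\begin{lemma}\label{key}
For every integer $t\ge2$ there is a constant $K_t$ with the following property. Let $\mathcal T$ be a nonempty family of tuples of one type $(H,z)$, with entries in a DCD-free set and with at most $t$ free positions. Then
\[
|\mathcal T|\le K_t\,P(\mathcal T)^{\theta_t}.
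\]
\end{lemma}

\begin{proof}
The proof is by induction on $t$. Write $P=P(\mathcal T)$. If $t=2$, choose two positions $i,j$ that include the free ones. Fact \ref{one} gives $|\mathcal T|\le\min(|U_i|,|U_j|)\le P^{1/2}$, so $K_2=1$ works.

Let $t\ge3$. Put $\theta=\theta_t$, $\theta'=\theta_{t-1}$, $\gamma=\theta-\theta'\in(0,1)$ and $B=tK_{t-1}/\gamma$. A second induction, on $P$, will give
\begin{equation}\label{claim}
|\mathcal T|\le\Phi(P),\qquad\text{where }\Phi(P)=B\,(2P^{\theta}-P^{\theta'}).
\end{equation}
The lemma then holds with $K_t=2B$. For $P\ge1$ the function $\Phi$ is increasing and $\Phi(P)\ge BP^{\theta'}\ge K_{t-1}P^{\theta'}$. So (\ref{claim}) holds when fewer than $t$ positions are free, and in particular when $P=1$.

Suppose that exactly $t$ positions are free, and let $i_0$ be one of them. Take two nodes of $U_{i_0}$. They are not DCD nodes, so some third node $u$ is adjacent to exactly one of them. The family will be split according to the neighbors of $u$.

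For each position $j$, consider row $j$ of $H$. If its diagonal entry can be set to a value in $\{0,1\}$ that puts the row in $Z(z)$, call that value $c_j$. Otherwise put $c_j=*$, a new letter. Let $h^j$ be row $j$ of $H$ with diagonal entry $c_j$.

In position $i$, give a node $v\in U_i$ the letter $A_{uv}$ if $v\ne u$, and the letter $c_i$ if $v=u$. Each tuple of $\mathcal T$ then spells a word. This word lies in $Z(z)$ if the tuple avoids $u$, and it equals $h^j$ if $v_j=u$.

Let $p_i(c)$ be the fraction of $U_i$ with letter $c$. For a word $b$, put $\rho(b)=\prod_ip_i(b_i)$, and let $\mathcal T_b$ consist of the tuples that spell $b$. If $\mathcal T_b$ is nonempty, then
\[
1\le P(\mathcal T_b)\le\rho(b)P.
\]
Let $\mu$ be the maximum of $\rho$ on $Z(z)$, attained at $\hat b$. Both $p_{i_0}(0)$ and $p_{i_0}(1)$ are positive, so $\mu<1$.

\smallskip
\noindent\textbf{Case I.} \emph{Words in $Z(z)$.} First,
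\begin{equation}\label{local}
\sum_{b\in Z(z)}\rho(b)^\theta=\int_0^1\prod_{j=1}^k\big(p_j(0)^\theta+p_j(1)^\theta e^{2\pi\mathrm iz_j\xi}\big)\,d\xi\le1.
\end{equation}
Indeed, the factor of a position that is not free has modulus at most $1$. Each of the other $t$ factors has $L^t$ norm at most $1$ by Proposition \ref{two}, because $z_j$ is a nonzero integer and $p_j(0)+p_j(1)\le1$. H\"older's inequality gives (\ref{local}).

If $\mathcal T_b$ is nonempty, then $P(\mathcal T_b)\le\mu P<P$, and the induction on $P$ yields
\[
|\mathcal T_b|\le\Phi(\rho(b)P)\le B\rho(b)^\theta P^\theta\big(2-(\mu P)^{-\gamma}\big).
\]
The last factor is positive since $\mu P\ge1$. Sum over $b$, and use (\ref{local}) together with $\mu^{-\gamma}\ge1+\gamma(1-\mu)$. This gives
\begin{equation}\label{gain}
\sum_{b\in Z(z)}|\mathcal T_b|\le\Phi(P)-B\gamma(1-\mu)P^{\theta'}.
\end{equation}
If all these families are empty, (\ref{gain}) still holds, because $\Phi(P)\ge BP^{\theta'}$.

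\smallskip
\noindent\textbf{Case II.} \emph{Words $h^j$ with $c_j=*$.} Suppose that $\mathcal T_{h^j}$ is nonempty. Then position $j$ is free in $\mathcal T$. Otherwise $U_j=\{u\}$, and every $v\in U_{i_0}$ would have $A_{uv}=H_{ji_0}$, contrary to the choice of $u$. So there are at most $t$ such words, and each $\mathcal T_{h^j}$ has at most $t-1$ free positions.

The word $h^j$ differs from $\hat b$ in position $j$. It also differs from $\hat b$ in another position, since otherwise $c_j$ would not be $*$. In each position $i$ one has $p_i(\hat b_i)\ge\mu$, so every other letter has fraction at most $1-\mu$. Hence $\rho(h^j)\le(1-\mu)^2$. As $2\theta'\ge1$, the induction on $t$ gives
\[
|\mathcal T_{h^j}|\le K_{t-1}\big((1-\mu)^2P\big)^{\theta'}\le K_{t-1}(1-\mu)P^{\theta'}.
\]
These words thus account for at most $tK_{t-1}(1-\mu)P^{\theta'}=B\gamma(1-\mu)P^{\theta'}$ tuples. Adding this to (\ref{gain}) proves (\ref{claim}).
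\end{proof}

\begin{remark}
Case I follows the scheme of \cite{KT,DGIM}. Case II, and the negative term of $\Phi$ that pays for it, deal with the rows of the destructive nodes themselves. The letter $*$ does occur. In the line graph of a large complete graph, the edges of a four-cycle form a QCD set with $z=(1,-1,1,-1)$, and $c_j=*$ in all four positions.
\end{remark}

\begin{theorem}\label{main}
Fix $k\ge4$. In any connected graph, a DCD-free set $U$ contains at most $C_k|U|^{\alpha_k}$ destructive sets of $k$ nodes, where $C_k$ depends only on $k$. Moreover:
\begin{itemize}
\item If $k$ is even, then $f_k(n)=\Theta\big(n^{\log_2\binom{k}{k/2}}\big)$. In particular, the largest number of QCD sets in a connected DCD-free graph of $n$ nodes is $\Theta(n^{\log_26})$.
\item If $k$ is odd, then $f_k(n)=\Omega(n^{\log_2N_k})$ and $f_k(n)=O(n^{\alpha_k})$. The two exponents differ by at most $\log_2\frac{k+1}{k-1}$.
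\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{key} with $t=k$ and $P\le|U|^k$ to each type of Lemma \ref{types}. This gives the upper bound, and Lemma \ref{lower} gives the lower bound. For even $k$ one has $\alpha_k=\log_2N_k$. For $k=2m+1$ one has $2^{\alpha_k}\le2\cdot2^{\alpha_{k-1}}=2\binom{2m}{m}=\frac{m+1}{m}N_k$.
\end{proof}

\begin{remark}
The criteria of \cite{JCY} declare a follower set controllable if it contains no member of a list of node sets. If such a criterion is exact for up to $k$ followers, its list must include every minimal destructive $k$-set. For DCD-free graphs the list is empty up to three followers. For four followers it can need order $n^{\log_26}$ members, even in the graphs of Lemma \ref{lower}, which have only $O(n\log n)$ edges.
\end{remark}

\subsection{Quintuple destructive nodes}

For $k=5$, Theorem \ref{main} places the exponent between $3$ and $\alpha_5\approx3.44$. The lower value is the correct one.

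\begin{theorem}\label{five}
$f_5(n)=\Theta(n^3)$.
\end{theorem}

\begin{proof}
Since $N_5=8$, only the upper bound is needed. By Lemma \ref{types}, it suffices to count the tuples of one type $(H,z)$ in a DCD-free graph. Five nonzero numbers with sum zero cannot all have the same modulus. After relabelling, assume $|z_4|\ne|z_5|$. Then $0,z_4,z_5,z_4+z_5$ are distinct, so a word of $Z(z)$ is determined by its first three letters.

Group the tuples $(v_1,v_2,v_3,v,w)$ according to $(v_1,v_2,v_3)$. The groups with at most $20$ members contain at most $20n^3$ tuples in total. Call the other groups large.

\emph{Step 1. The structure of a large group.} By Fact \ref{one}, the nodes $v$ in a group are distinct, and so are the nodes $w$. Define $g\in\{0,1\}^{\mathcal V}$ as follows. Put $g_{v_i}=H_{i4}$ for $i\le3$. For any other node $u$, let $g_u$ be the fourth letter of the word of $Z(z)$ that begins with $A_{uv_1},A_{uv_2},A_{uv_3}$. This word exists, because $u$ lies in at most two tuples of the group and hence outside some tuple.

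For each pair $(v,w)$ of the group, $A_{uv}=g_u$ for all $u\ne v,w$. The adjacencies of $v$ and $w$ to $v_1,v_2,v_3$ are prescribed by $H$. So $c=g_v$ and $c'=g_w$ depend only on the type. Thus $\varphi_c(v)$ agrees with $g$ except possibly at $w$, where its entry is $H_{45}$. If $H_{45}=c'$, all nodes $v$ of the group would have $\varphi_c(v)=g$, contrary to injectivity. Therefore $\varphi_c(v)$ and $g$ differ exactly in the coordinate $w$.

\emph{Step 2. The number of pairs.} Form a bipartite graph with $\mathcal V$ on the left and the distinct vectors $g$ of the large groups on the right. Join $v$ to $g$ if $v$ is a fourth entry in a large group with vector $g$. Each edge determines the pair $(v,w)$. Let $M$ be the number of edges, assume $M>0$, and put $d=M/(2n)$.

Every right vertex has degree at least $21$. Repeatedly delete left vertices of current degree less than $d$ and right vertices of current degree at most $10$. This removes at most $M/2+10M/21<M$ edges, so a nonempty subgraph remains.

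Identify $v$ with $\varphi_c(v)$, so that moving along an edge changes one coordinate. From a fixed left vertex of the subgraph, count the walks of length $10$ that change ten different coordinates. At each step at most nine neighbors are forbidden. If $d>9$, there are therefore at least $(d-9)^5$ such walks. They end on the left, and at most $10!$ of them share an endpoint. Hence $(d-9)^5\le10!\,n$, and $M=O(n^{6/5})$.

\emph{Step 3. The number of tuples.} By Lemma \ref{key} with $t=3$, a fixed pair $(v,w)$ ends at most $K_3n^{\alpha_3}$ tuples. So the large groups contain $O(n^{6/5+\alpha_3})$ tuples. This is $O(n^3)$, because $\alpha_3<9/5$.
\end{proof}

\subsection{Destructive nodes among randomly selected followers}

Let $\pi_s(\mathcal G)$ be the fraction of follower sets of $s$ nodes that are uncontrollable. In a DCD-free graph, this is the error rate of a test that looks only for DCD and TCD nodes.

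Given $W\subset\mathcal V$, call a node $v\notin W$ \emph{merged} if there is another node $v'\notin W$ with $A_{uv}=A_{uv'}$ for all $u\notin W\cup\{v,v'\}$. The next lemma uses the standard chain rule argument behind Shearer's inequality.

\begin{lemma}\label{merge}
Let $\mathcal G$ be DCD-free, and let $W$ be a uniformly random set of $m$ nodes. The expected number of merged nodes is at most $2m\log_2n$.
\end{lemma}

\begin{proof}
If $v,v'$ are as above and $c=A_{vv'}$, then $\varphi_c(v)$ and $\varphi_c(v')$ agree outside $W$. Fix $c$, let $X$ be uniform on $\mathcal V$, and put $Y=\varphi_c(X)$. Order the nodes, and let $\eta_u$ be the entropy, in bits, of $Y_u$ given the earlier coordinates. Since $\varphi_c$ is injective, $\sum_u\eta_u=\log_2n$.

For fixed $W$, the chain rule gives $\Ent(Y_{\mathcal V\setminus W})\ge\sum_{u\notin W}\eta_u$. Hence
\[
\Ent(X\mid Y_{\mathcal V\setminus W})\le\sum_{u\in W}\eta_u.
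\]
Each node that shares its restricted vector with another node contributes at least $1/n$ to the left side. The right side has mean $(m/n)\log_2n$. Adding the resulting bounds for $c=0$ and $c=1$ proves the lemma.
\end{proof}

\begin{theorem}\label{random}
The following assertions hold for connected DCD-free graphs of $n$ nodes.
\begin{itemize}
\item[\emph{i)}] For fixed $s\ge4$, the largest value of $\pi_s(\mathcal G)$ is $\Theta(n^{-\log_2(8/3)})$.
\item[\emph{ii)}] For $1\le s<n$,
\[
\pi_s(\mathcal G)\le\frac{2^s+s^2\log_2(2n)}{n-s}.
\]
So $\pi_s(\mathcal G)\to0$, uniformly in $\mathcal G$, whenever $\log_2n-s\to\infty$.
\item[\emph{iii)}] For $s=\lceil\log_2n\rceil+2$ there are such graphs $\mathcal G_n$ with $\pi_s(\mathcal G_n)\to1$. For every fixed $K$, the fraction of their $s$-sets that contain a destructive set of at most $K$ nodes tends to $0$.
\end{itemize}
\end{theorem}

\begin{proof}
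A given $k$-set lies in a random $s$-set with probability at most $(s/n)^k$. Fix $K\ge4$. By Theorem \ref{main}, a random $s$-set contains a destructive set of at most $K$ nodes with probability at most
\begin{equation}\label{union}
\sum_{k=4}^KC_ks^kn^{\alpha_k-k}=O\big(s^Kn^{-\log_2(8/3)}\big),
\end{equation}
since $\alpha_k-k$ decreases in $k$.

i) The upper bound is (\ref{union}) with $K=s$. For the lower bound, Proposition \ref{pbh} gives $\pi_s\ge\pi_4$, and the largest value of $\pi_4$ is $f_4(n)/\binom n4$.

ii) Draw the followers $v_1,\ldots,v_s$ in order, without replacement. At stage $j$ put $W=\{v_1,\ldots,v_{j-1}\}$. Call $v\notin W$ \emph{dependent} if some linear combination $\zeta$ of the columns of $A$ indexed by $W$ satisfies $\zeta_u=A_{uv}$ for all $u\notin W\cup\{v\}$.

Suppose the followers contain a destructive set, and let $v_j$ be its last member. The eigenvector equations outside $W\cup\{v_j\}$ show that $v_j$ is dependent at stage $j$.

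The dependent nodes are counted by Odlyzko's argument \cite{Odlyzko}. Choose a set $R\subseteq\mathcal V\setminus W$ of at most $j-1$ nodes whose rows span the row space of $A_{\mathcal V\setminus W,\,W}$. The entries of $\zeta$ on $R$ determine all its entries outside $W$. So two dependent nodes outside $R$ with the same neighbors in $R$ are both merged. It follows that at most $(j-1)+2^{j-1}$ dependent nodes are not merged.

Given $W$, the node $v_j$ is uniform on more than $n-s$ nodes. By Lemma \ref{merge},
\[
\pi_s(\mathcal G)\le\frac1{n-s}\sum_{j=1}^s\big(2^{j-1}+(j-1)(1+2\log_2n)\big),
\]
which implies the stated bound.

iii) Let $r=\lceil\log_2n\rceil$. For large $n$, take $\mathcal G_n=\mathcal G(Q,2r)$, where $Q$ is any set of $n-2r$ points of $\{0,1\}^r$. With probability at least $1-2rs/n$, all the followers lie in $Q$. Any $s=r+2$ points of $\mathbb R^r$ are affinely dependent, so by Lemma \ref{cube} these followers are uncontrollable. The last assertion follows from (\ref{union}).
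\end{proof}

\section{Conclusion}

Once double destructive nodes are excluded, a connected graph of $n$ nodes can have order $n^{\log_26}$ destructive quadruples and no more. The corresponding order was found for minimal destructive sets of five nodes and of every larger even size. In these graphs, a test by destructive sets of bounded size is almost always correct for $s$ random followers when $\log_2n-s\to\infty$, and it can be almost always wrong at $s=\lceil\log_2n\rceil+2$. The exact exponent for odd $k\ge7$ remains open.

\end{document}
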